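# Deterministic Memoryless Quantized Consensus Needs Θ(τf) Agents against f Adversaries and Delay τ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resilient quantized consensus among memoryless agents, which store only an integer value and apply a time-invariant rule. At most $f$ agents are adversarial, and delays and update gaps are at most $\tau$. With a randomized quantizer, $3f+1$ agents are known to suffice for every $\tau$. We prove that the least number of agents for a deterministic rule is $\Theta(\tau f)$. On every directed graph, with any number of relay hops, $(\tau-1)(f+1)$ agents are necessary even under the malicious model. Conversely, we construct a rule for the Byzantine model whenever $C\tau f$ agents can be heard reliably by all agents, where $C$ is a large absolute constant. The rule depends on $f$, $\tau$ and the agents' identities, and it assumes a constant history before time 0. For fixed $\tau$, it reaches agreement in $f^{1+o(1)}$ steps. On the complete graph with $C\tau f$ agents, the known one-hop randomized algorithm can be held for an expected time exponential in $f$.

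## I. Introduction

Mean subsequence reduced (MSR) algorithms allow a network to reach agreement although some of its agents are under attack [3], [4]. Much of their appeal is that an agent keeps no round number and no list of suspects. It discards extreme values and averages the rest. If the values are quantized, the whole state of an agent can be one bit. Dibaji, Ishii and Tempo [2] introduced such a quantized algorithm. Yuan and Ishii [1] extended it to multi-hop relays and Byzantine agents. Their QMW-MSR algorithm succeeds almost surely on every $(f+1)$-strictly robust graph under any delay bound $\tau$. In particular, it succeeds on the complete graph with $3f+1$ nodes.

Both algorithms round at random, and [1] regards this as essential. Two facts point in that direction. A fixed rounding direction can stall the MSR update, and deterministic asynchronous consensus is impossible [5]. However, the first fact concerns one formula. The second needs unbounded delays, whereas with bounded delays, agents that have counters can agree deterministically [6]. This leaves open what randomization contributes when the agents, as in MSR algorithms, have no memory.

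Two lines of work come closest. The first seeks self-stabilizing Byzantine counters with few states in synchronous complete networks. One bit suffices for $f=1$ and $n\ge6$ [7], and $O(\log^2 f)$ bits suffice for $n>3f$ [8]. The second shows that certain historyless dynamics with two stable states can be made to oscillate [10], for stateless protocols already with update gaps of $n-1$ [11]. These oscillation results do not relate the gaps to the number of faults tolerated. Table I gives a comparison.

**Table I.** Results for the Byzantine model on complete graphs.

| Work | Task | Randomized | State of an agent | Timing | Agents |
|---|---|---|---|---|---|
| [1] | consensus | yes | its value | delay $\tau$ | $3f+1$ |
| [7] | counting | no | one bit | synchronous | $6$, for $f=1$ |
| [8] | counting | no | $O(\log^2f)$ bits | synchronous | $3f+1$ |
| This work | consensus | no | its value | delay $\tau$ | $\Theta(\tau f)$ |

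Our contributions are as follows. First, we show that every deterministic memoryless rule needs at least $(\tau-1)(f+1)$ agents. Additional edges and relay hops do not help. In particular, no such rule works for all $\tau$, as QMW-MSR does. Second, we show that $O(\tau f)$ agents suffice on complete graphs and, with relays, on all $(2f+1)$-connected graphs. The randomized quantizer therefore saves a factor $\Theta(\tau)$ in the number of agents. Third, for fixed $\tau$ our rule takes $f^{1+o(1)}$ steps, independently of the initial values. This nearly matches the lower bound $f+1$ for one-hop Byzantine agreement [18].

The impossibility proof combines the bivalence idea of [5] with the subcube closures used for Boolean networks [12]. Its new step is that fault tolerance forces these closures to grow quickly. The construction draws on hierarchical self-simulation [13], committees acting as virtual agents [14], [15], threshold clock synchronization [16], leader pointers with separated speeds [9], and rotating coordinators [17]. We prove the versions that we need.

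Section II formulates the problem, and Section III gives the graph condition and the main theorems. Sections IV and V prove necessity and sufficiency. Section VI treats two examples, and Section VII concludes. Proofs of the lemmas are in the Appendix.

## II. Preliminaries and Problem Formulation

### A. Update Rules and Delays

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $n$ agents, and let $f,\tau,l\ge1$ be integers with $f<n$. Agent $i$ holds $x_i[k]\in\mathbb Z$ at time $k$. This value is relayed along all paths of at most $l$ hops. The agents are divided into normal agents and adversaries.

We use the timing model of [1]. Each normal agent updates at least once in any $\tau$ consecutive steps, and otherwise keeps its value. At time $k$, a path of normal agents from $j$ to $i$ delivers $x_j[k']$ for some $k'\in[k-\tau,k]$. Within these bounds, the update times and delays are arbitrary. The history is constant: $x_j[k]=x_j[0]$ for $k<0$. We say that $i$ *changes at time $k$* if $x_i[k+1]\ne x_i[k]$.

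**Definition 1.** A *deterministic memoryless rule* consists of one fixed function for each agent $i$. When $i$ updates at time $k$, this function computes $x_i[k+1]$ from $x_i[k]$ and the values currently delivered on its incoming paths.

The functions may depend on $\mathcal G$, $f$, $\tau$ and $l$, and they may distinguish the paths. They do not depend on $k$. Replacing the quantizer of QMW-MSR by any fixed map gives a rule of this kind.

### B. Attack Models

We use the $f$-total model, in which there are at most $f$ adversaries. A *Byzantine* agent may falsify its own and relayed values differently for each neighbor. A *malicious* agent must send the same values to all neighbors. As in [1], path labels cannot be altered. A missing or non-integer value is read as 0.

### C. Resilient Quantized Consensus

**Definition 2.** A rule achieves *resilient quantized consensus* if the following hold for all initial values, adversaries, update times and delays.

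1. *Safety:* Every normal value stays between the smallest and the largest initial normal value.
2. *Agreement:* From some time on, all normal agents hold one constant value.

## III. Graph Condition and Main Results

Our impossibility result makes no assumption on the graph.

**Theorem 1.** Consider any directed network with $l$-hop communication. If a deterministic memoryless rule achieves resilient quantized consensus under the $f$-total malicious model with delay bound $\tau$, then
$$n\ge(\tau-1)(f+1).$$

For the converse, enough agents must be able to communicate reliably.

**Definition 3.** Agent $i$ *hears* agent $j$ if $i=j$, or $(j,i)\in\mathcal E$, or there are $2f+1$ internally disjoint paths of at most $l$ hops from $j$ to $i$. A *core* is a set of agents, each of which is heard by every agent.

**Theorem 2.** There is an absolute constant $C$ with the following property. If a directed network with $l$-hop communication has a core of at least $C\tau f$ agents, then some deterministic memoryless rule achieves resilient quantized consensus under the $f$-total Byzantine model with delay bound $\tau$. The agreement time is bounded in terms of $f$ and $\tau$ alone. For fixed $\tau$, it is at most $f^{1+O(1/\log\log f)}$ as $f\to\infty$.

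The whole node set is a core in each of the following cases:

- a complete graph, with $l=1$;
- a complete bipartite graph with at least $2f+1$ nodes on each side, with $l=2$;
- a $(2f+1)$-connected graph, with $l=n-1$, by Menger's theorem.

For undirected graphs with unrestricted relays, the condition of [1] is $n>3f$ together with $(2f+1)$-connectivity. In that setting, determinism requires more agents but no more connectivity.

Since malicious agents are special Byzantine agents, the two theorems give the following.

**Corollary 1.** Under either attack model, the least $n>f$ for which some network admits a deterministic memoryless rule achieving resilient quantized consensus is $\Theta(\tau f)$, with absolute constants.

## IV. The Necessary Number of Agents

*Proof of Theorem 1:* We use binary values. All adversaries relay faithfully, and at each update all paths from one source have the same delay. By safety, the rule then restricts to functions $g_i:\{0,1\}^n\to\{0,1\}$, where the $i$th argument is the agent's own value.

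For $x\in\{0,1\}^n$ and $S\subseteq\mathcal V$, define
$$\mathcal B(x,S)=\{y\in\{0,1\}^n: y_j=x_j\text{ for all }j\notin S\},$$
$$\Phi_x(S)=S\cup\{i\notin S: g_i(y)\ne x_i\text{ for some }y\in\mathcal B(x,S)\}.$$
The map $\Phi_x$ is monotone. Put $T=\lfloor n/(f+1)\rfloor+1$.

*Step 1: For each $i$ and each bit $b$, there is $y$ with $y_i=b$ and $g_i(y)\ne b$.* Suppose not. Start $i$ at $b$ and all others at $1-b$, and run the rule synchronously without delays or adversaries. Agent $i$ never changes. The same execution occurs when $i$ is malicious and constant, so by safety no other agent changes. This contradicts agreement.

*Step 2: For every $x$, the set $\Phi_x^T(\emptyset)$ contains all the zeros of $x$ or all the ones of $x$.* The sets $\Phi_x^t(\emptyset)$ can gain $f+1$ or more elements at most $T-1$ times. Hence, for some $t\le T-1$, the sets
$$S=\Phi_x^t(\emptyset),\qquad D=\Phi_x(S)\setminus S$$
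satisfy $|D|\le f$. Make the agents in $D$ malicious and constant, and run the rule synchronously from $x$ without delays. No agent outside $S\cup D$ changes on a vector in $\mathcal B(x,S)$. Thus the execution stays in $\mathcal B(x,S)$, and these agents keep their initial values forever. They are normal, so by agreement their values are equal. Since $S\cup D\subseteq\Phi_x^T(\emptyset)$, the claim follows.

*Step 3: There are $x$ and $a\in\mathcal V$ with $\Phi_x^T(\{a\})=\mathcal V$.* Move from the all-zero vector to the all-one vector, one coordinate at a time. The first vector has no ones, and the last has no zeros. By Step 2, there are consecutive vectors $x,x'$ such that $\Phi_x^T(\emptyset)$ contains the ones of $x$ and $\Phi_{x'}^T(\emptyset)$ contains the zeros of $x'$. Let $a$ be the coordinate in which they differ. The maps $\Phi_x$ and $\Phi_{x'}$ coincide on sets containing $a$. By monotonicity, $\Phi_x^T(\{a\})$ contains $a$, the ones of $x$ and the zeros of $x'$. These sets cover $\mathcal V$.

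*Step 4: Oscillation.* Suppose that $n<(\tau-1)(f+1)$, so that $P=T+1\le\tau$. Partition $\mathcal V$ into $\mathcal L_0=\{a\}$ and
$$\mathcal L_r=\Phi_x^r(\{a\})\setminus\Phi_x^{r-1}(\{a\}),\qquad 1\le r\le T.$$
Start from $x$, and let the agents in $\mathcal L_r$ update at the times $k\equiv r\pmod P$. Agent $a$ is the only adversary, and it flips its value at each of its times. We show by induction that the delays can be chosen so that every update is a flip.

At the first update of $i\in\mathcal L_r$, each agent in an earlier layer has flipped once. Delays 0 and $r$ can therefore present any vector in $\mathcal B(x,\Phi_x^{r-1}(\{a\}))$. One of these vectors flips $i$.

At a later update, at time $k$, we have $x_j[k-P]\ne x_j[k]$ for every $j$. Delays 0 and $P$ can therefore present any values for the other agents, and Step 1 supplies a vector that flips $i$.

All delays and update gaps are at most $\tau$, and every normal agent changes infinitely often. This contradicts agreement. ∎

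**Remark 1.** The attack uses one malicious agent, and it delivers the values on each path in the order sent. Step 4 also shows why an assumption on the history is needed. If $x_j[-1]\ne x_j[0]$ for all $j$, then delays 0 and 1 already sustain the oscillation, for any $n$.

## V. A Deterministic Algorithm

The attack above needs every agent to change within about $\tau$ steps. We prevent this by spreading each vote over a chain of $\Theta(\tau)$ agents, which must change one after another. Other agents use the parities of their values to generate a schedule for the votes.

### A. Views and Chains

At each update, agent $i$ forms a *view* of the core. If it hears $j$ through $2f+1$ fixed paths, its *entry* for $j$ is the median of the delivered values, and its *bit entry* is their majority parity. Otherwise it uses the directly received value, or its own value, and the parity of that value.

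At most $f$ of the paths contain an adversary. Hence, for normal $j$, a view at time $k$ has two properties:

- the entry lies between two values held by $j$ during $[k-\tau,k]$;
- the bit entry is the parity of such a value.

A *chain* consists of a *head* and *followers* $1,\dots,10\tau$. It is *healthy* if all its agents are normal, and we then call its head healthy too. It *rests at $v$* in a view if all its entries equal $v$. It is *orderly* as long as the following two conditions hold:

- the head changes only on a view in which the chain rests;
- follower $j$ changes only to a value that its view shows at the head and at followers $1,\dots,j-1$.

Put $\Lambda=22\tau^2$. The next lemma is proved in Appendix A.

**Lemma 1.** Consider a healthy chain. In (a) and (b), assume that it is orderly before the times in question.

(a) Suppose that the head changes from $v$ at time $k$. Then it equals $v$ on $[k-9\tau,k]$. All but at most $\tau$ followers equal $v$ on $[k-\tau,k+1]$; call these *settled*. The settled followers first leave $v$ in index order at distinct times, the $h$th of them not before time $k+h$.

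(b) If the chain rests at $v$ in a view at time $k$, then the head equals $v$ on $[k-2\tau,k-\tau]$.

(c) Suppose that the head holds $w$ from time $k$. Suppose also that, from time $k+\tau$, each follower changes only to $w$, and takes $w$ whenever it sees $w$ at the head and at all earlier followers. While this lasts, the chain rests at $w$ in every view from time $k+\Lambda-\tau$ on.

### B. A Schedule Generated by One-Bit Agents

The main tool is the following lemma, proved in Appendices B–E.

**Lemma 2.** There are a deterministic memoryless rule for $O(\tau f)$ agents holding one bit each, an integer-valued function $\pi$ of their bit entries, and a number $T(f,\tau)$ with the following property. For any initial bits and at most $f$ Byzantine agents, there are successive intervals $I_1,\dots,I_{10f}\subseteq[0,T(f,\tau)]$, each of length at least $2\Lambda$, such that

- $\pi=q$ on every view at a time in $I_q$;
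- $\pi\in\{q,q+1\}$ on every view at a time between $I_q$ and $I_{q+1}$.

The constant in $O(\tau f)$ is absolute. For fixed $\tau$, we have $T(f,\tau)\le f^{1+O(1/\log\log f)}$.

### C. The Algorithm and Its Correctness

Choose the following disjoint sets in the core: $m=26f+1$ *voting chains*, $f+1$ *proposers*, and the *schedulers* required by Lemma 2. This takes at most $C\tau f$ agents. In this subsection, heads and followers are those of voting chains.

---

**Algorithm 1.** Form a view. Let $\underline y$ and $\overline y$ be the $(f+1)$th smallest and largest entries of agents in voting chains. Evaluate $\pi$ on the schedulers' bit entries. Apply the first clause that fits, and keep the current value if none does.

*For a head:*

- **H1.** If at least $m-3f$ voting chains rest at a common value $v$, take $v$.
- **H2.** If its own chain does not rest, keep the current value.
- **H3.** If at least $m-4f$ heads show a common value $v$, take $v$.
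- **H4.** If $\pi=4j$ with $1\le j\le f+1$, take the point of $[\underline y,\overline y]$ nearest to the entry of proposer $j$.

*For every other agent:*

- **N1.** If at least $m-2f$ voting chains rest at a common value $v$, take $v$.
- **N2.** A follower takes $w$ if its head and all earlier followers show $w$, and $w\in[\underline y,\overline y]$.
- **N3.** Proposer $j$ takes the median of the heads' entries if $\pi=4j-2$.
- **N4.** A scheduler takes whichever of $\underline y$ and $\underline y+1$ has the parity prescribed by the rule of Lemma 2.

---

*Proof of Theorem 2:* (Safety) If $\underline y=\overline y$, then at most $2f$ entries of voting chains differ from this value, and N1 applies. Hence N4 is used only if $\underline y<\overline y$. It follows that every change goes to a value in $[\underline y,\overline y]$. This interval lies within the range of recent normal values, so safety follows by induction.

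(Agreement) Call $v$ *pinned* at time $k$ if, throughout $[k-\tau,k]$, some $4f+1$ healthy heads are at most $v$ and some $4f+1$ healthy heads are at least $v$. In that case $v\in[\underline y,\overline y]$ in every view, and H1, H3 and N1 can return only $v$.

Call $v$ *locked* at time $k$ if some $m-4f$ healthy heads equal $v$ throughout $[k-\tau,k]$. A locked value is pinned. Moreover, the condition of H3 then holds in every view, so H4 is not reached. Thus a locked value stays locked, and normal heads change only to it.

*Step 1: Progress.* Suppose that the following hold during $[k,k+\Lambda]$:

- $v$ is pinned, and no normal agent applies N1;
- healthy heads change only to $v$, and take $v$ whenever they see their own chains rest.

We claim that at least $m-3f$ healthy heads equal $v$ at time $k+\Lambda$.

Suppose that $f+1$ healthy heads are below $v$ at that time. They have been constant since time $k$. Let $w$ be the largest of their values. From time $k+\tau$ on, every view has $\underline y\le w<v\le\overline y$. By N2 and Lemma 1(c), a head with value $w$ sees its chain rest before time $k+\Lambda$, and so it changes. This is a contradiction. Likewise, at most $f$ healthy heads are above $v$. Since at least $m-f$ chains are healthy, the claim holds.

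*Step 2: A lock gives agreement.* Let $v$ be locked at time $k$, and put $k_1=k+\tau+\Lambda$. If a normal agent applies N1 during $[k+\tau,k_1]$, then $m-3f$ healthy heads show $v$ in its view. They change only to $v$, so they equal $v$. Otherwise Step 1 applies. In both cases, $m-3f$ healthy heads equal $v$ from time $k_1$ on.

By Lemma 1(c), their chains come to rest in every view, and H1 brings all normal heads to $v$ by time $k_1+\Lambda$. By Lemma 1(c) again, all healthy chains come to rest. From time $k_1+2\Lambda$ on, H1 and N1 hold every normal agent at $v$.

*Step 3: A lock occurs by time $T(f,\tau)$.* Suppose not. Then no normal agent applies H1 or N1 by that time. Indeed, all healthy chains are orderly before the first such application, say at time $k$. Its view shows $m-4f$ healthy chains resting at one value. By Lemma 1(b), that value is locked at time $\max\{k-\tau,0\}$.

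Consequently, the healthy chains are orderly, and the schedulers' parities follow the rule of Lemma 2 up to time $T(f,\tau)$. Let $j$ be a normal proposer. The intervals $I_{4j-3},\dots,I_{4j}$ exist because $4(f+1)\le10f$. Let $k_p$ be the last time, up to the end of $I_{4j}$, at which $j$ applies N3, and let $\mu$ be the value it takes. Then $k_p$ lies between the start of $I_{4j-2}$ and the start of $I_{4j-1}$.

We claim that at most $8f$ healthy heads change during $[k_p-\tau,k_p)$. The values of $\pi$ exclude H4, so all these changes use H3. By Lemma 1(a), each such head changes once and is constant for $9\tau$ steps beforehand. Let the first change go to $v_1$. Its view shows the old values of all these heads, so at most $4f$ of them have an old value other than $v_1$. Among those with old value $v_1$, consider the first to change. Its view shows all of them at $v_1$, yet H3 returns another value. So there are at most $4f$ of these as well, which proves the claim.

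At least $13f+1$ head entries in the proposer's view are at most $\mu$. Removing $f$ unhealthy heads and $8f$ changing heads leaves $4f+1$. The same holds on the other side, so $\mu$ is pinned at time $k_p$.

From $k_p$ to the end of $I_{4j}$, clause H4 can be used only after $I_{4j-1}$ and only with proposer $j$, whose entry is then $\mu$. By induction, healthy heads change only to $\mu$ during this period, and $\mu$ stays pinned. Step 1 therefore applies at the start of $I_{4j}$. After $\Lambda+\tau\le2\Lambda$ steps, $\mu$ is locked, a contradiction.

The agreement time is thus at most $T(f,\tau)+\tau+3\Lambda$. ∎

## VI. Examples

We compare the deterministic and randomized approaches analytically, on complete graphs with $l=1$. Both examples use binary values and synchronous updates without delays.

### A. Networks near the Classical Limit

Determinism has a cost even without delays. For $n=4$, the next result is analogous to the impossibility of two-state counting in [7].

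**Proposition 1.** If $l=1$ and $3f<n\le4f$, then no deterministic memoryless rule achieves resilient quantized consensus under the $f$-total Byzantine model.

*Proof:* Suppose that such a rule exists. By safety, an agent keeps its value if at most $f$ received values differ from it.

Let $y$ have exactly $2f$ ones. At least $f+1$ of these agents change on receiving $y$. Otherwise, choose $f$ that do not change, and make the other $f$ Byzantine. The adversaries send 1 to the chosen agents and 0 to the rest, and no normal agent ever changes.

Now fix $f$ adversaries, and start with $2f$ normal ones and $n-3f\in[1,f]$ normal zeros. A normal agent at 1 keeps its value if the adversaries send it 1. At least $f+1$ such agents change if the adversaries send them 0. The adversaries can therefore turn exactly as many ones into zeros as there are zeros turning into ones. The two counts stay fixed forever, contradicting agreement. ∎

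### B. Running Time of the Randomized Algorithm

**Proposition 2.** Let $f\ge2$ and $n\ge4f$. On the complete graph, there are initial values and a malicious attack for which the synchronous one-hop QMW-MSR algorithm has expected agreement time at least $\frac12\exp\big((f-2)^2/(8n)\big)$.

*Proof:* Put $h=n-f$. Suppose that $c$ normal agents hold 1, where $|c-h/2|\le f/4$, and that $a$ of the $f$ adversaries broadcast 1. Each normal agent removes $f$ values opposite to its own and rounds the remaining average without bias. It takes the value 1 with probability $(c+a)/h$ if it holds 1, and $(c+a-f)/h$ otherwise.

The next count has mean $c+a-f(h-c)/h$. This is at most $h/2$ for $a=0$ and at least $h/2$ for $a=f$. So some $a$ puts the mean within $1/2$ of $h/2$. By Hoeffding's inequality [19], the count leaves the stated range with probability at most $2\exp(-(f-2)^2/(8n))$ in each step. Starting from $c=\lfloor h/2\rfloor$ gives the bound. ∎

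For fixed $\tau$ and $n=\lceil C\tau f\rceil$, this time is exponential in $f$, whereas Algorithm 1 takes $f^{1+o(1)}$ steps.

## VII. Conclusion

For memoryless agents, resilient quantized consensus without randomization needs $\Theta(\tau f)$ agents. The lower bound holds for every graph and relay range. The upper bound holds for graphs with a large core, with almost linear agreement time for fixed $\tau$. Our constant $C$ is too large for practical use. Its optimal value remains open, as does a characterization of the graphs that admit a deterministic memoryless rule.

## Appendix

### A. Proof of Lemma 1

(a) We use induction on the changes of the head. The head equals $v$ on $[k-9\tau,k]$. This holds for its first change because the history is constant, and we verify it below for the next change.

Followers therefore change only to $v$ at times in $[k-2\tau,k]$. So, if a view at a time in $[k-\tau,k]$ shows a follower at $v$, that follower currently equals $v$. It follows that all followers equal $v$ at times $k$ and $k+1$. It also follows that, at each time in $[k-\tau,k-1]$, only the first follower that differs from $v$ can change. Hence at most $\tau$ followers are not settled.

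A settled follower shows $v$ until it leaves $v$. No later follower can leave $v$ before it or at the same time. This gives the order and the bound $k+h$. The last settled follower shows $v$ through time $k+9\tau$, so the head cannot change again before time $k+9\tau+1$.

(b) The claim is clear if the head is constant on $[k-2\tau,k]$. Otherwise it changes at some time $k'\in[k-2\tau,k-1]$. The last settled follower still shows the old value at time $k$, so the old value is $v$. The head also shows $v$, which forces $k'\ge k-\tau$. Now apply (a).

(c) By induction, follower $j$ equals $w$ from time $k+2j\tau$ on. The chain thus rests in all views from time $k+20\tau^2+\tau\le k+\Lambda-\tau$. ∎

### B. Cell Systems and Proof of Lemma 2

We introduce a model that can emulate itself with unchanged timing parameters. Fix an integer $\rho\ge1$. Logarithms are to base 2.

A *system of $N$ cells with $s$ bits* has state set $\Sigma=\{0,1\}^s$. Cell $i$ has a *test* $\varphi_i:\Sigma\times\Sigma^N\to\{0,1\}$ and a transition $\delta_i:\Sigma\times\{0,1\}\to\Sigma$. Bit strings that encode no valid register contents are read as a fixed valid one.

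In a *run with unit $u$ from time $k_0$*, time is real and some cells are *faulty*. Every other cell is *sound*. It has an arbitrary initial state, and its state is right-continuous and changes only at its *steps*. A *view at time $k\ge k_0+3\rho u$* is a vector in $\Sigma^N$ whose entry for each sound cell is a state held by that cell during $[k-3\rho u,k)$. Each sound cell $i$ satisfies the following.

- **(R1)** Its steps are at least $u$ apart. Every interval $(k,k+(h+1)\rho u]$ with $k\ge k_0$ contains at least $h$ of them.
- **(R2)** At a step at time $k\ge k_0+3\rho u$, it moves from $\sigma$ to $\delta_i(\sigma,\varphi_i(\sigma,y))$ for some view $y$ at time $k$.

A cell can also use $g\ge2$ tests at once, each on its own view. It collects the answers over $g$ steps, using $O(g)$ bits, and changes its other registers at the last of them. These *compound steps* satisfy (R1) with unit $gu$. Their views are at most $(g+3)\rho u\le3\rho gu$ old. So, after time $O(\rho gu)$, they form a run with unit $gu$.

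**Lemma 3.** For all $N,\rho\ge1$, there are a system of $N$ cells with $O(\log^2(2\rho))$ bits, a map $\pi:\Sigma^N\to\mathbb Z$ and a number $T'(N,\rho)$ with the following property. In every run with at most $N/10$ faulty cells, there are successive intervals $I_1,\dots,I_N$, each of length at least $\rho u$ and ending by $k_0+T'(N,\rho)u$, for which $\pi$ has the two properties in Lemma 2. For fixed $\rho$, we have $T'(N,\rho)\le N^{1+O(1/\log\log N)}$.

*Proof of Lemma 2:* Apply Lemma 3 with $N=10f$ and $\rho=3\tau$, and put $u=18\tau$. Build each cell from one-bit agents: a chain, two registers $X,Y$ of $s$ agents each, and one agent $\beta$. This takes $10f(10\tau+2s+2)=O(\tau f)$ agents. Declare a cell faulty if it contains an adversary.

The head flips whenever it sees its chain rest, and each follower copies whenever orderliness permits. We decode a cell by reading $X$ if its head shows 0, and $Y$ otherwise. For a given cell, a view is in *phase $b$* if it shows $b$ at the head and at the first $5\tau$ followers. The register agents act as follows, and otherwise keep their bits:
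$$\text{phase 0: }\ Y:=X,\quad \beta:=\varphi_i(X,\text{decoded view});\qquad\text{phase 1: }\ X:=\delta_i(Y,\beta).$$

Consider a sound cell. Let its head change to $b$ at time $k$ and back at time $k'$. Lemma 1 gives $9\tau<k'-k\le\Lambda$. We have three facts.

1. No view during $(k,k+4\tau]$ is in phase $b$, because at least $4\tau$ of the first $5\tau$ followers are settled.
2. No view during $(k+\tau,k']$ is in phase $1-b$, because the head shows $b$.
3. Every view during $[k'-3\tau,k']$ is in phase $b$.

For the third fact, note that at least $4\tau$ of the last $5\tau$ followers are settled, and they change at distinct times before $k'$. The first of them does so at a time $k''\in(k+4\tau,k'-4\tau]$, on a view in phase $b$. Followers change only to $b$ during $(k+\tau,k']$. Hence the first $5\tau$ followers equal $b$ on $[k'',k']$.

Thus, in this cycle, the phase-$b$ assignments occur only during $(k+4\tau,k'+\tau]$, and each occurs at least once during $[k'-3\tau,k'-2\tau)$. The cell's registers that they read are constant at all the sampled times. So $Y$ (if $b=0$) or $X$ (if $b=1$) has its new value from time $k'-2\tau$ on.

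After the first cycles, the register selected by head value $b$ is therefore constant on $[k-2\tau,k'+4\tau]$. Every view that shows this head value reads that register exactly. Define the cell's state to be the selected register, and let its steps be the changes of the head to 0. Steps are between $u$ and $2\Lambda\le\rho u$ apart. A decoded view at time $k$ is a cell view at time $k+1$, and $\beta$ is the test's value on a view taken since the previous step.

Hence (R1) and (R2) hold from time $4\Lambda$ on. Lemma 3 gives the intervals, because $\rho u=54\tau^2\ge2\Lambda+2$. ∎

### C. A Clock Lemma

Take the unit to be 1, and set
$$K_1=16\rho^2,\qquad\Delta=(K_1+1)\rho,\qquad K_2=2\Delta.$$
Consider $B$ cells, of which at most $t=\lfloor B/5\rfloor$ are faulty. Each has an integer clock and a timer. The timer counts steps since the clock last changed, stops at $K_2$, and is initially arbitrary. A cell increments its clock in either of two cases:

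- **(T1)** the timer is at least $K_1$, and more than $t$ clock entries exceed its clock;
- **(T2)** the timer is $K_2$, and at least $B-t$ clock entries are at least its clock.

**Lemma 4.** Suppose that the sound clocks are nondecreasing and lie in $[-W,0]$ during $[k_0-3\rho,k_0]$, and follow this rule afterwards. For $r\ge1$, let $e_r$ be the first time that some sound clock reaches $r$. For $r\ge-W$, let $\bar e_r$ be the first time, not before $k_0$, at which all sound clocks are at least $r$. Then:

(a) $e_{r+1}\ge e_r+K_2$.

(b) $\bar e_{r+h}\le\bar e_r+(hK_2+1)\rho$ for $h\ge0$.

(c) $\bar e_r+\Delta\le e_{r+W+2}$ for $r\ge-W$, and $\bar e_r+\Delta\le e_{r+2}$ for $r\ge W$.

If (T2) may be suppressed until some time $k_1$, then (a) and (c) still hold. So does (b), with $\max\{\bar e_r,k_1\}$ in place of $\bar e_r$.

*Proof:* (a) For $r\ge0$, the first cell to reach $r+1$ cannot use (T1), so it uses (T2). For $r\ge1$, it has taken at least $K_2$ steps since reaching $r$.

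(b) We use induction on $h$. Call a step *blocked* if the timer is $K_2$ but the clock stays fixed. A cell with no blocked step after $\bar e_r$ below clock $r+h$ reaches $r+h$ within $hK_2$ steps, as required by the bound.

A blocked step at clock $c\in[r,r+h)$ sees a sound entry below $c$, so it occurs before $\bar e_c+3\rho$. After its last such step, the cell needs at most $1+(r+h-c-1)K_2$ further steps. By (R1) and the induction hypothesis, it reaches $r+h$ by time
$$\bar e_r+((h-1)K_2+6)\rho\le\bar e_r+(hK_2+1)\rho.$$

(c) Let $r\ge0$. By (T2), at least $B-2t>t$ sound clocks are at least $r$ at time $e_{r+1}$. Every cell takes $K_1$ steps within time $\Delta$, and the last of them uses only entries from that period. Hence (T1) gives
$$\bar e_q\le\max\{\bar e_{q-1},e_{r+1}\}+\Delta\qquad(-W<q\le r).$$
Take $r=\max\{q,0\}$ and use $\bar e_{-W}\le e_1$. By induction and (a),
$$\bar e_q\le e_1+(q+W)\Delta\quad(q\le0),\qquad \bar e_q\le\max\{e_1+(q+W)\Delta,\ e_{q+1}+\Delta\}\quad(q\ge0).$$
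By (a), the term $e_1+(q+W)\Delta$ is at most $e_{q+W+1}$. If $q\ge W$, it is at most $e_{q+1}$. One more use of (a) proves (c).

Parts (a) and (c) never require (T2) to fire. The proof of (b) can be started at time $k_1$. ∎

### D. Emulating Cells by Committees

Put $d=2000$ and $g=30d$.

**Lemma 5.** Let $\mathcal S'$ be a system with at most $Bp/5$ bits, where $p\ge\max\{1,\log B\}$ is an integer. Assign to each of its cells a *committee* of $B$ cells from another set, so that each of those cells lies in at most $d$ committees. Then there are a system $\mathcal S$ on that set, with $O(B\log(2B\rho)+p)$ bits, and a decoding map with the following properties.

Every run of $\mathcal S$ with unit $u$ from time $k_0$ induces a run of $\mathcal S'$ with the same $\rho$ and with unit
$$u'=12(B+p+6)K_2gu,$$
from time $k_0+O(\rho^2(3B\rho)^B)u'$. A cell of $\mathcal S'$ is faulty only if more than $B/5$ members of its committee are faulty. Decoding maps each view at time $k$, including the views of compound steps, to a view of $\mathcal S'$ at time $k$.

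*Proof:* Each membership uses at most 28 tests per step. We use compound steps of $g$ tests and rescale their unit to 1. Fix a committee with at most $t=\lfloor B/5\rfloor$ faulty members. Put
$$z=B+p+6,\qquad L=12z,\qquad W=4z.$$

*Step 1: The clock program.* Members run (T1) and (T2) on clocks in $\mathbb Z_L$, representing differences in $(-L/2,L/2]$. Call the twelve multiples of $z$ *anchors*. Set
$$H_0=LK_2\rho,\qquad H_1=4\rho(5\rho+H_0+1),\qquad H_{\nu+1}=3B\rho H_\nu\quad(\nu\ge1).$$
Member $\nu\in\{1,\dots,B\}$ also does the following.

- It moves a *pointer* cyclically through the members, advancing once every $H_\nu$ steps.
- It alternately displays an anchor for $5\rho$ steps and nothing for $H_0$ steps. To choose the anchor, it tests for each anchor whether more than $B/2$ clock entries lie within distance $z$. It takes the first that passes, or 0 if none does.
- It *jumps* to an anchor $\alpha$ if it sees $\alpha$ displayed by a member named by more than $B/2$ pointers, unless it is *supported*. It is supported if it sees $B-t$ clock entries within distance 2 of its own clock. A jump resets the timer and replaces any increment.

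*Step 2: The clocks synchronize.* Fix a sound member $j$. By (R1), any interval of length $H_{\nu+1}$ contains an interval of length $H_\nu$ in which member $\nu$, if sound, points to $j$. By nesting, within time $H_{B+1}$ all sound members point to $j$ during a common interval of length $H_1$. That interval contains $[k_1-H_0,k_2+H_0]$, where $j$ displays some anchor $\alpha$ during $[k_1,k_2)$.

Put $k_3=k_2+6\rho$ and $I=[k_1-3\rho,k_3]$. The length of $I$ is less than $K_1$. So each sound clock is incremented at most once in $I$, and is not incremented there after a jump. All jumps in $I$ go to $\alpha$ and occur during $(k_1,k_2+3\rho)$. Every sound member has a step whose views all show $j$ displaying $\alpha$.

Consider a sound member that never jumps in $I$. It is supported at that step, say with clock $\gamma$. So a set $S$ of at least $B-2t>B/2$ sound members has entries within 2 of $\gamma$. If one of these entries was sampled after a jump in $I$, then $\gamma$ is within 2 of $\alpha$.

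Otherwise, all of $S$ was within 3 of $\gamma$ during $[k_1-3\rho,k_1)$. The anchor nearest to $\gamma$ then passed $j$'s test, since $z/2+3\le z$. Hence $\alpha$ passed too. Its majority meets $S$, so $\gamma$ is within $z+3$ of $\alpha$.

All sound clocks are thus within $z+4$ of $\alpha$ during $[k_3-3\rho,k_3]$. Lift them to integers and shift them into $[-W,0]$. From $k_3$ on, consider the integer process without jumps that has the same step times, sample times and contributions of faulty entries. By Lemma 4(c), a sound clock and the sound entries in its views differ by at most $W+2<L/2$. After $e_{W+2}$, they differ by at most 2. By Lemma 4(b), $e_{W+2}<k_2+H_0$.

By induction on the steps, the actual process equals this integer process. The modular comparisons are correct. There is no jump up to $e_{W+2}$, because $j$ displays nothing. There is none afterwards, because every sound member is supported.

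*Step 3: Rounds.* Call the clock values *ticks*. For $r\ge W$, we have $\bar e_r+3\rho<e_{r+2}$. A member entering tick $r+2$ therefore sees every write made on entering tick $r$, and none made on entering tick $r+4$. Let members evaluate a test on entering ticks congruent to 0 modulo 4, and write the results two ticks later. This gives $3z$ synchronous rounds in each clock cycle.

Binary agreement takes $2(t+1)$ rounds, following [17]. For $j=1,\dots,t+1$, member $j$ first takes the majority of the bits. In the next round, each member keeps its bit if it sees $B-t$ copies of it, and otherwise copies the bit of $j$.

Unanimity is preserved. Suppose that $j$ is sound and some sound member keeps $v$ in this way. Then at least $B-2t>B/2$ sound members hold $v$. Either $j$ is among them, or it saw their majority, so $j$ holds $v$. Hence all sound members agree afterwards. The result is the input of some sound member.

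*Step 4: One emulated step.* Encode states by a Reed–Solomon code of length $B$ over $\mathbb F_{2^p}$, with distance $4t+1$. Its dimension is $B-4t\ge B/5$, so it has enough codewords. Each member has $p$-bit registers $X,Y$ and a selector bit. To decode a view, take the majority selector and find the nearest codeword to the selected register's entries. In each cycle, the committee does the following.

1. Agree on whether the $X$ entries lie within distance $t$ of a codeword.
2. Decode a state $\sigma$ from $X$, evaluate the test of $\mathcal S'$ on $\sigma$ and the decoded view, and agree on the answer $\beta$.
3. Let $\sigma'$ be the successor of $\sigma$ under $\beta$ if the first agreement gave yes, and a fixed state otherwise. Each member writes its symbol of the codeword of $\sigma'$ into $Y$, one bit per round.
4. In three successive rounds, select $Y$, copy $Y$ to $X$, and select $X$.

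This takes $4t+p+9\le3z$ rounds. The state $\sigma$ is decoded inside each test and is never stored by a member. The stated memory bound follows, since the pointer timer needs $O(B\log(2B\rho)+\log L)$ bits.

If the first agreement gives yes, the sound $X$ symbols differ from some codeword in at most $t$ places. Every view is within distance $2t$ of that codeword and decodes to the same $\sigma$. In either case, all sound members write the same codeword. After one complete cycle, the first agreement always gives yes.

*Step 5: The induced run.* Let the emulated step occur at $e_r$, where $r$ is the tick at which $Y$ is selected. The sound entries of a view span at most three consecutive ticks, so at most one write separates them. While either register is being written, all sound selectors name the other. Hence decoding returns the current emulated state or the previous one. It can return the previous one only before time
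$$\bar e_r+3\rho\le\bar e_{r-2}+(2K_2+4)\rho\le e_r+3K_2\rho.$$
This proves the claim about views. Lemma 4 also gives
$$hLK_2\le e_{r+hL}-e_r\le\bar e_{r+hL}-\bar e_{r-2}\le((hL+2)K_2+1)\rho\le(h+1)\rho LK_2,$$
which yields (R1) with unit $LK_2$.

Finally, $\beta$ is the answer obtained by some sound member since the previous emulated step. Once all committees with at most $t$ faults have stabilized, the states in its decoded view are at most $2\rho LK_2+3K_2\rho\le3\rho LK_2$ old. This is (R2). ∎

### E. Proof of Lemma 3

*Step 1: Committees preserve the fault fraction.* Let $M\ge B\ge1000$. We claim that $M$ cells have $M'=d\lfloor M/B\rfloor$ committees of size $B$, with each cell in at most $d$, such that any $M/10$ faults give more than $B/5$ faulty members to at most $M'/10$ committees.

Take $d$ independent random orderings and cut each into blocks of size $B$. Fix the faulty set and $r=\lfloor M'/10\rfloor+1$ committees. Hoeffding's exponential moment bound also holds for sampling without replacement [19, Theorem 4]. So these committees contain at least $Br/5$ faulty members, counted with multiplicity, with probability at most
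$$e^{-Br/50}\le e^{-BM'/500}\le e^{-M-M'}.$$
There are at most $2^{M+M'}$ choices of the two sets. A union bound proves the claim.

*Step 2: The hierarchy.* For a large absolute constant $c_1\ge2d$, put
$$b_0=\lceil c_1\log(2\rho)\rceil,\qquad b^*=\max\{b_0,\lceil(\log N)^{2/3}\rceil\},\qquad b_j=\min\{2^jb_0,b^*\}.$$
Level 0 has $N_0=N$ cells. While $N_j\ge b_j$, level $j+1$ has $N_{j+1}=d\lfloor N_j/b_j\rfloor$ cells. Level $j$ emulates them by Lemma 5, with $B=p=b_j$ and the committees of Step 1.

Let $J$ be the first level with $N_J<b_J$. All its cells form one committee, which emulates a single *top cell*. At most a tenth of each level is faulty, so the top cell is sound. Write $u_j$ for the unit of level $j$, and $u_{J+1}$ for that of the top cell.

*Step 3: The schedule.* Let $j_0$ be the first level with $b_{j_0}=b^*$, or $J$ if there is none. Put $u^\circ=gu_{j_0}$. The top cell cycles through the signals Reset, Wait and Go, holding each for
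$$H=\big\lceil6\rho+(4N+6)K_2\rho\,u^\circ/u_{J+1}\big\rceil$$
steps. Cells of level $j_0$ read this signal by repeated decoding. Using four spare tests, they all run one additional common clock under (T1) and (T2), capped at $4N+4$. A cell sets this clock to 0 when it sees Reset. At clock 0, it uses (T2) only when it sees Go.

After all levels have stabilized, a complete Reset period sets all sound clocks to 0. They stay at 0 during Wait. From the start of Go, Lemma 4 applies with $W=0$ and unit $u^\circ$, and (T2) is suppressed for time at most $3\rho u_{J+1}$. By Lemma 4(b) and the choice of $H$, a sound clock reaches $4N+4$ before Go ends.

Define $\pi$ by decoding up to level $j_0$, taking the median of these clock entries, dividing by 4 and rounding down. Let $I_q=[e_{4q+2},e_{4q+4}]$. Its length is at least $2K_2u^\circ\ge\rho u$. By Lemma 4(c), all sound entries lie in $[4q,4q+3]$ for views during $I_q$. They lie in $[4q,4q+7]$ for views between $I_q$ and $I_{q+1}$. The median lies between sound entries, so $\pi$ has the required properties.

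*Step 4: Memory.* Give level $j\le J$ exactly $s_j=\lfloor b_j^2/20\rfloor$ bits. Then $s_{j+1}\le b_j^2/5$, as Lemma 5 requires. The emulation at level $j$ uses $O(b_j\log(2b_j\rho))$ bits. Levels $j_0$ and $J$ need a further $O(\log(2N\rho))$ bits, for the additional clock and for the symbols of the top cell.

At both of these levels, $\log N\le b_j^{3/2}$. This is clear if $b_j=b^*$. Otherwise $j=J\le\log b_J$, and the bound follows from $N\le\prod_{i\le J}b_i\le b_J^{J+1}$. So everything fits into $s_j$ bits when $c_1$ is large. In particular, $s_0=O(\log^2(2\rho))$.

*Step 5: Time.* All bounds above depend only on $N$ and $\rho$. Now fix $\rho$ and let $N\to\infty$. We have
$$j_0=O(\log\log N),\qquad J=O(\log N/\log\log N),\qquad \prod_{j<J}b_j\le d^JN.$$
Also, $u_{j+1}=O(b_j)u_j$ for $j<J$, and $u_{J+1}=O(\log N)u_J$. It follows that
$$u_{J+1}\le N^{1+O(1/\log\log N)}u,\qquad u^\circ\le e^{O((\log\log N)^2)}u.$$
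All levels stabilize within time $O(J(3b^*\rho)^{b^*})u_{J+1}$, where the factor is $\exp(O((\log N)^{2/3}\log\log N))$. A complete Reset, Wait and Go sequence then ends within time $O(u_{J+1}+Nu^\circ)$. The total is at most $N^{1+O(1/\log\log N)}u$. ∎

## References

[1] L. Yuan and H. Ishii, "Resilient quantized consensus in multi-hop relay networks," arXiv:2502.08455, 2025.

[2] S. M. Dibaji, H. Ishii, and R. Tempo, "Resilient randomized quantized consensus," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[4] L. Su and N. H. Vaidya, "Reaching approximate Byzantine consensus with multi-hop communication," *Inf. Comput.*, vol. 255, 2017.

[5] M. J. Fischer, N. A. Lynch, and M. S. Paterson, "Impossibility of distributed consensus with one faulty process," *J. ACM*, vol. 32, 1985.

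[6] C. Dwork, N. Lynch, and L. Stockmeyer, "Consensus in the presence of partial synchrony," *J. ACM*, vol. 35, 1988.

[7] D. Dolev, K. Heljanko, M. Järvisalo, J. H. Korhonen, C. Lenzen, J. Rybicki, J. Suomela, and S. Wieringa, "Synchronous counting and computational algorithm design," *J. Comput. Syst. Sci.*, vol. 82, 2016.

[8] C. Lenzen, J. Rybicki, and J. Suomela, "Efficient counting with optimal resilience," *SIAM J. Comput.*, vol. 46, 2017.

[9] C. Lenzen, J. Rybicki, and J. Suomela, "Towards optimal synchronous counting," in *Proc. ACM PODC*, 2015.

[10] A. D. Jaggard, N. Lutz, M. Schapira, and R. N. Wright, "Dynamics at the boundary of game theory and distributed computing," *ACM Trans. Econ. Comput.*, vol. 5, 2017.

[11] D. Dolev, M. Erdmann, N. Lutz, M. Schapira, and A. Zair, "Brief announcement: Stateless computation," in *Proc. ACM PODC*, 2017.

[12] L. Paulevé, J. Kolčák, T. Chatain, and S. Haar, "Reconciling qualitative, abstract, and scalable modeling of biological networks," *Nat. Commun.*, vol. 11, 2020.

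[13] P. Gács, "Reliable computation with cellular automata," *J. Comput. Syst. Sci.*, vol. 32, 1986.

[14] G. Bracha, "An O(log n) expected rounds randomized Byzantine generals protocol," *J. ACM*, vol. 34, 1987.

[15] M. Hirt and U. Maurer, "Player simulation and general adversary structures in perfect multiparty computation," *J. Cryptology*, vol. 13, 2000.

[16] T. K. Srikanth and S. Toueg, "Optimal clock synchronization," *J. ACM*, vol. 34, 1987.

[17] P. Berman and J. A. Garay, "Asymptotically optimal distributed consensus," in *Proc. ICALP*, 1989.

[18] M. J. Fischer and N. A. Lynch, "A lower bound for the time to assure interactive consistency," *Inf. Process. Lett.*, vol. 14, 1982.

[19] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
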